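\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Beyond Half Coverage: Deductibles, Randomized Defense, and Heterogeneous Networks in the \texttt{FlipIn} Cyber Insurance Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \texttt{FlipIn} game of Zhang and Zhu, an insurer covers Internet of Things (IoT) defenders who face strategic attackers. For an insurable distributed or semi-homogeneous centralized defender, the best proportional contract is known to cover half of the loss. We admit every contract whose indemnity and retained loss are nondecreasing, and we let defenders randomize while attackers keep deterministic frequencies. For a distributed defender with given compromise levels at the other nodes, we determine the exact insurability threshold and prove that above it every optimal contract is a deductible. The profit is strictly larger, and the threshold strictly lower, than under half coverage. We also bound the profit of every such contract. For a centralized defender, a deductible attains this bound asymptotically on semi-homogeneous networks with independent loss shocks and no dominant node. In that limit the profit from a high-risk defender doubles and the threshold falls from $1/2+\sqrt2/4$ to $1/2$. Finally, we solve in closed form the original proportional-contract problem for a fully heterogeneous centralized defender, which had been left to numerical methods.
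\end{abstract}

\begin{IEEEkeywords}
Cyber Insurance, Internet of Things, \texttt{FlipIt} Game, Deductible, Mixed Strategy, Moral Hazard, Insurability
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
An advanced persistent threat can take over an IoT device repeatedly without being noticed, and the damage can spread to connected devices. Insurance against such a threat changes how often the owner defends, and therefore how often the attacker strikes. A contract can thus create value even when all parties are risk neutral.

Zhang and Zhu \cite{ZZ} quantify this effect with the bi-level game \texttt{FlipIn}. Each node has a loss weight $g$ and a risk ratio $\delta$, which is the attacker's benefit-to-cost ratio divided by the defender's. Their main result \cite[Prop.~3 and Cor.~2]{ZZ} concerns contracts that pay a fixed share of the loss. It states that an effective contract exists exactly when $\delta$ is at least
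\[
\delta_{\rm lin}=\tfrac12+\tfrac{\sqrt2}{4}\approx0.854,
\]
and that the best share is $1/2$. The profit per node is then $gP(\delta,1/8)$, where
\begin{equation}
P(\delta,G)=\min\{1,\delta\}-1+G/\delta .
\end{equation}
The result covers distributed defenders, and a centralized defender whose devices all have the same parameters. It does not address other contract shapes, and the heterogeneous centralized problem is treated there only numerically.

In this paper, we admit all contracts under which the indemnity and the retained loss are nondecreasing. A defender may randomize his frequency. Each attacker uses one frequency, as in \cite{ZZ}, unless stated otherwise.

Our main result, Proposition~\ref{pro:D}, solves this problem for a distributed defender. As in \cite[Prop.~3]{ZZ}, the compromise levels at the other nodes are given. Every optimal contract for an insurable defender is a deductible, and it induces a unique equilibrium. The profit is $gP(\delta,G)$, where $G\in(1/8,1/4)$ is the value of an explicit one-dimensional maximization. The insurability threshold is $(1+\sqrt{1-4G})/2<\delta_{\rm lin}$. Randomization is essential to this gain: if only pure equilibria are allowed, we prove that half coverage is optimal in the whole contract class.

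Three further results concern entire networks. Firstly, Proposition~\ref{pro:het} removes the homogeneity assumption of \cite[Cor.~2]{ZZ} within the original model. It gives the optimal share, the premium, and an exact insurability test for arbitrary device parameters. Secondly, Proposition~\ref{pro:finite} shows that half coverage can be strictly improved, in either scenario, on every finite network whose insured nodes have $\delta>1/2$. Thirdly, Propositions~\ref{pro:bound} and~\ref{pro:large} show that the constant $1/4$ and the threshold $1/2$ can never be surpassed. A centralized defender approaches both on large semi-homogeneous networks with independent loss shocks and no dominant node.

\subsection{Organization of the Paper}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:eq} derives the equilibrium conditions and the profit bound. Sections~\ref{sec:D} and~\ref{sec:C} treat the distributed and centralized scenarios. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes. The main symbols are listed below.

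\begin{center}\small
\begin{tabular}{c|l}
\hline
\multicolumn{2}{c}{Summary of Notations}\\ \hline
$x_n$, $y_n$ & Scaled defending and attacking frequencies\\
$\alpha_n$ & Attacker's share of controlling time\\
$g_n$, $\delta_n$ & Loss weight, risk ratio\\
$I$, $r$, $T$ & Indemnity, retained loss, premium\\
$s$, $\ell$ & Coverage level, scaled deductible\\
$\sigma$ & Scaled loss caused by other nodes\\
$C_n$ & Scaled loss plus defense cost\\ \hline
\end{tabular}
\end{center}

\section{Related Works}
\label{sec:related}
The \texttt{FlipIt} game and its periodic equilibria are due to van Dijk et al. \cite{flipit}. Zhang et al. have placed an attacker--defender game inside an insurance problem in \cite{ZZH}. The model studied here is that of \cite{ZZ}, and we know of no later improvement of its contract theorem. Jiao et al. have added an insider of uncertain type to \texttt{FlipIt} \cite{JCH}.

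Other cyber insurance models focus on risk aversion and interdependence; see the survey of Liu and Zhu \cite{LZ}. For example, Khalili et al. have studied pre-screening \cite{KNL}, and Cohen et al. have extended that model to a heterogeneous mean-field population \cite{CHL}. Both use a coverage ratio and have no strategic attacker.

The strategic value of contracts is well known in economics. Dixit has analyzed commitment in contests \cite{Dixit}, and Fershtman and Judd have analyzed commitment through delegation \cite{FJ}. Kirstein \cite{Kirstein} and Serpa and Krishnan \cite{SK} have shown that insurance can play such a role. Von Stengel and Zamir have studied commitment to mixed strategies \cite{SZ}, and Babaioff et al. have shown that a principal can gain by inducing a mixed equilibrium \cite{BFN}. Our defender cannot commit to a lottery, so the contract must make the lottery a best response.

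Deductibles are classical optima for risk-averse buyers, as shown by Arrow \cite{Arrow} and Holmstr\"om \cite{Holm}. Our contract class is the usual no-sabotage class associated with Huberman et al. \cite{HMS}. The single-crossing comparison in Lemma~\ref{lem:dom} adapts the argument by which Innes proved the optimality of debt among monotone contracts \cite{Innes}. Here it is combined with the attacker's equilibrium condition and a nonconvex defender problem.

\section{Problem Formulation}
\label{sec:model}
We use the security model of \cite{ZZ}. At each node $n\in\{1,\dots,N\}$, a defender and an attacker move periodically with random phases. Their frequencies are $p_{d,n},p_{a,n}\ge0$, and their move costs are $c_{d,n},c_{a,n}>0$. The attacker values control at $\gamma_{a,n}>0$. Put
\[
x_n=2c_{a,n}p_{d,n}/\gamma_{a,n},\qquad y_n=2c_{a,n}p_{a,n}/\gamma_{a,n}.
\]
The attacker's share of controlling time is
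\begin{equation}
\alpha_n=\alpha(x_n,y_n)=
\begin{cases}
0,& y_n=0,\\
y_n/(2x_n),& 0<y_n\le x_n,\\
1-x_n/(2y_n),& y_n>x_n,
\end{cases}
\end{equation}
and his utility is $\gamma_{a,n}\alpha_n-c_{a,n}p_{a,n}=\gamma_{a,n}(\alpha_n-y_n/2)$.

Let $\mathbf W$ be a row-stochastic influence matrix, let $\eta\in[0,1)$, and let $(w^*_{nm})=\sum_{j\ge0}(\eta\mathbf W^{\top})^j$. Then $w^*_{nm}\ge0$, $w^*_{nn}\ge1$, and $\sum_n w^*_{nm}=1/(1-\eta)$. The loss at node $n$ is
\begin{equation}
X_n=\gamma_{d,n}\,\xi_n\sum\nolimits_m w^*_{nm}\alpha_m,
\end{equation}
where $\gamma_{d,n}>0$ and the shocks $\xi_n$ are unit exponential variables, independent of all actions. Their joint law is not specified in \cite{ZZ}. We assume that they are mutually independent only in Proposition~\ref{pro:large}.

A contract on a loss $L$ consists of a premium $T$ and an indemnity $I(L)$. It is \emph{admissible} if $I(0)=0$ and both $I(z)$ and $r(z)=z-I(z)$ are nondecreasing. Examples are the proportional contracts $I(z)=sz$ of \cite{ZZ}, deductibles $I(z)=(z-z_0)_+$, policy limits, and layers. The defender minimizes the expectation of $r(L)$ plus his move costs.

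\subsection{Defender-D}
Each node has its own defender, with loss $L=X_n$ and loss weight $g_n=\gamma_{d,n}w^*_{nn}$. In the \emph{local} game at node $n$, the values $\alpha_m$, $m\ne n$, are given numbers. In the \emph{global} game, all nodes play simultaneously. Only the players at node $n$ observe its contract, so declining it does not change play elsewhere.

\subsection{Defender-C}
One defender owns all nodes, and all attackers observe his contract. His loss is $L=\sum_nX_n$, and the loss weights are $g_n=\sum_m\gamma_{d,m}w^*_{mn}$.

In both scenarios $g_n$ is the coefficient of $\alpha_n$ in $\E L$. The risk ratio is
\begin{equation}
\delta_n=\frac{\gamma_{a,n}c_{d,n}}{g_nc_{a,n}},
\end{equation}
so the defense cost at node $n$ is $c_{d,n}p_{d,n}=g_n\delta_nx_n/2$.

\begin{definition}
\label{def:eq}
Given the contracts, an \emph{equilibrium} is a Nash equilibrium in which each attacker chooses one frequency and each defender draws his frequencies from a private lottery. It is \emph{pure} if the lotteries are degenerate.
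\end{definition}

An attacker's utility is concave in his frequency, so he never gains by randomizing. A defender's cost under a nonlinear contract need not be convex, which is why we allow him a lottery.

\begin{definition}
The insurer chooses an admissible contract and an equilibrium of it to maximize the profit $T-\E I(L)$. The defender's total expected cost, including $T$, must not exceed his equilibrium cost without insurance. The defender is \emph{insurable} if a positive profit is possible.
\end{definition}

We require a positive profit in order to exclude the null contract. For the thresholds of \cite{ZZ}, this affects only the boundary point $\delta=\delta_{\rm lin}$.

\section{Overview of Finding the Equilibrium}
\label{sec:eq}
We treat $\alpha_n$ as the defender's decision variable, and we omit the index $n$ when a single node is discussed. Define
\[
h(\alpha)=\begin{cases}1/(2\alpha),&0<\alpha\le\frac12,\\ 2(1-\alpha),&\frac12\le\alpha\le1,\end{cases}
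\]
\[
\phi(\alpha)=\min\{\alpha,1-\alpha\},\qquad Q(a,v)=v(1-a-v/2).
\]
The function $h$ is convex and continuously differentiable, with $h'\le-2$. Also put
\[
k_n=\delta_ny_n/2,\qquad C_n=\E[\alpha_n+\delta_nx_n/2].
\]

\begin{lemma}
\label{lem:eq}
A profile is an equilibrium if and only if every $k_n$ is positive and the following conditions hold.
\begin{itemize}
\item[(a)] Almost surely, the values $\alpha_n\in(0,1]$ at the nodes of each defender minimize $\E r(L)+\sum_n g_nk_nh(\alpha_n)$, where the sum runs over his nodes.
\item[(b)] $k_n=\delta_n\E\phi(\alpha_n)$ at every node.
\end{itemize}
In an equilibrium, with $\hat\alpha=\min\{\alpha,1/2\}$, each node satisfies
\begin{equation}
\label{eq:avg}
\delta(1-C)=\frac{\E[\phi(\alpha)\,Q(\hat\alpha,k/\hat\alpha)]}{\E\phi(\alpha)}.
\end{equation}
\end{lemma}
\begin{proof}
If $y=0$, the defender chooses $x=0$, and the attacker then gains from a small $y>0$. Hence $y>0$. Now $x=yh(\alpha)$ is a bijection from $(0,1]$ to $[0,\infty)$, and $\delta x/2=kh(\alpha)$. Thus (a) is the defender's best-response condition.

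For each $x$, the map $y\mapsto\alpha(x,y)$ is concave on $[0,\infty)$, and $y\,\partial_y\alpha=\phi(\alpha)$ for $y>0$. So $y>0$ is a best response exactly when $\E\phi(\alpha)=y/2$, which is (b).

Finally, checking $\alpha\le1/2$ and $\alpha\ge1/2$ separately gives $k[1-\alpha-kh(\alpha)]=\phi(\alpha)Q(\hat\alpha,k/\hat\alpha)$. Taking expectations and using (b) proves \eqref{eq:avg}.
\end{proof}

The next lemma recovers \cite[Prop.~1]{ZZ} and shows that lotteries do not change the value of a proportional contract.

\begin{lemma}
\label{lem:lin}
Let $I(z)=(1-t)z$. If $t=0$, there is no equilibrium. If $0<t\le1$, there is a pure equilibrium, with $(x,y)=(t^2/\delta^2,t/\delta)$ for $t\le\delta$ and $(x,y)=(1,\delta/t)$ for $t\ge\delta$. In every equilibrium, $\E[t\alpha+\delta x/2]=\min\{t,\delta\}$ and
\begin{equation}
\label{eq:lin}
C=\begin{cases}1-t(1-t)/(2\delta),&t\le\delta,\\ \delta/2+\delta/(2t),&t\ge\delta.\end{cases}
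\end{equation}
\end{lemma}
\begin{proof}
At each node the defender minimizes $t\alpha+kh(\alpha)$. If $k>t/2$, the only minimizer is $1$, which contradicts (b). If $k=t/2$, the minimizers form $[1/2,1]$, and (b) reads $\E(1-\alpha)=t/(2\delta)$. This is feasible exactly when $t\le\delta$. If $k<t/2$, the minimizer is $\sqrt{k/(2t)}<1/2$, and (b) gives $\alpha=\delta/(2t)$. This is feasible exactly when $t>\delta$. Substitution gives the formulas.
\end{proof}

Without insurance, $t=1$ and $C_n=\min\{1,\delta_n\}$. The largest acceptable premium makes the defender indifferent, so the insurer collects the entire reduction in loss plus defense cost. His profit is
\begin{equation}
\label{eq:profit}
\Pi=\sum\nolimits_n g_n\big(\min\{1,\delta_n\}-C_n\big),
\end{equation}
summed over the nodes of that defender.

\begin{proposition}[Profit Bound]
\label{pro:bound}
Consider either scenario, any admissible contracts, and any Nash equilibrium, including one in which attackers randomize. The contribution of node $n$ to \eqref{eq:profit} is at most $0$ if $\delta_n\le1/2$, and at most $g_nP(\delta_n,1/4)$ if $\delta_n>1/2$.
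\end{proposition}
\begin{proof}
Take a best response of the defender with $x>0$ at this node. Lowering $x$ saves cost at rate $g\delta/2$ and raises $\alpha$ at rate $\phi(\alpha)/x$. Since $I$ is nondecreasing, the expected retained loss rises by at most $g$ times the expected rise in $\alpha$. Hence, almost surely,
\begin{equation}
\label{eq:foc}
\delta x/2\le\E_y\,\phi(\alpha(x,y)),
\end{equation}
and this is trivial for $x=0$.

Suppose that $y$ is not deterministic. By concavity, the attacker's best responses form an interval $J$ on which $\alpha(x,\cdot)$ is affine for almost every $x$. So either $x\ge\sup J$, or $x=0$ and $0\notin J$. In both cases $\phi(\alpha(x,\cdot))$ is also affine on $J$. Replacing $y$ by its mean therefore preserves $C$ and \eqref{eq:foc}, and the mean is a best response. We may thus assume that $y$ is deterministic. As in Lemma~\ref{lem:eq}, it is positive and satisfies (b).

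Now \eqref{eq:foc} reads $kh(\alpha)\le\phi(\alpha)$, that is, $k\le2\hat\alpha^2$ whenever $\alpha<1$. By (b), that event has positive probability. So $k=2a^2$ for some $a\le1/2$, and $\alpha\ge a$ almost surely. We claim that
\[
1-\alpha-kh(\alpha)\le(1-2a)\min\{1,\phi(\alpha)/a\}.
\]
For $a\le\alpha\le1/2$, this is $\alpha+a^2/\alpha\ge2a$. For $\alpha\ge1/2$, the left side is $(1-2a)(1+2a)\phi(\alpha)$, and the claim follows from $\phi\le1/2$ and $1+2a\le2\le1/a$.

Let $u=\min\{1,2a/\delta\}$. Since $\E\phi(\alpha)=2a^2/\delta$, we obtain
\[
1-C\le(1-2a)u\le u(1-\delta u).
\]
The maximum of the right side over $u\in[0,1]$ is $1-\delta$ for $\delta\le1/2$, and $1/(4\delta)$ otherwise.
\end{proof}

\section{Cyber Insurance: Defender-D}
\label{sec:D}
In this section we solve the local game at node $n$. Put $\sigma=\sum_{m\ne n}w^*_{nm}\alpha_m/w^*_{nn}$, so that $X_n/g$ is exponential with mean $\mu=\alpha+\sigma$. An admissible indemnity is determined by the marginal retention $\theta(z)=r'(gz)\in[0,1]$, defined almost everywhere. The scaled retained loss $\rho(\alpha)=\E r(X_n)/g$ satisfies
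\begin{equation}
\label{eq:rho}
\begin{aligned}
\rho(\alpha)&=\int_0^\infty\theta(z)e^{-z/\mu}\,dz,\\
\rho'(\alpha)&=\mu^{-2}\int_0^\infty\theta(z)\,z\,e^{-z/\mu}\,dz.
\end{aligned}
\end{equation}
The defender minimizes $F=\rho+kh$ over $(0,1]$. Full coverage has no equilibrium, so we assume that $\theta$ is not almost everywhere zero.

\begin{remark}
\label{rem:uni}
By \eqref{eq:rho}, $\alpha^2\rho'(\alpha)$ is strictly increasing. On $(0,1/2]$, $F'$ has the sign of $2\alpha^2\rho'(\alpha)-k$. Thus $F$ has at most one stationary point in $(0,1/2]$, and such a point is its strict minimizer on that interval.
\end{remark}

\subsection{Deductible Contracts}
For $0<\ell<\infty$, the deductible $I(z)=(z-g\ell)_+$ gives
\[
\rho_\ell(\alpha)=\mu(1-e^{-\ell/\mu}),\quad
\rho_\ell'(\alpha)=1-(1+\ell/\mu)e^{-\ell/\mu}.
\]
The function $\rho_\ell$ is strictly concave. For fixed $\alpha$, the slope $\rho'_\ell(\alpha)$ increases strictly from $0$ to $1$ as $\ell$ runs over $(0,\infty)$. Consider the equation
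\begin{equation}
\label{eq:a}
\rho_\ell(a)+a\rho_\ell'(a)=\rho_\ell(1).
\end{equation}
Its left side has derivative $(a^2\rho_\ell'(a))'/a>0$. It is below $\rho_\ell(1)$ near $a=0$ and, by strict concavity, above $\rho_\ell(1)$ at $a=1/2$. So \eqref{eq:a} has a unique root $a_\ell\in(0,1/2)$, which is continuous in $\ell$. Define
\begin{equation}
\label{eq:G}
\begin{gathered}
v_\ell=2a_\ell\rho_\ell'(a_\ell),\qquad \Gamma(\ell)=Q(a_\ell,v_\ell),\\
G(\sigma)=\sup_{\ell>0}\Gamma(\ell).
\end{gathered}
\end{equation}
These quantities depend on $\sigma$ but not on $\delta$.

\begin{lemma}
\label{lem:G}
For every $\sigma\ge0$, the supremum in \eqref{eq:G} is attained and $1/8<G(\sigma)<1/4$.
\end{lemma}
\begin{proof}
Since $0<v_\ell<2a_\ell<1$, we have
\begin{equation}
\label{eq:Gv}
0<\Gamma(\ell)<v_\ell(1-v_\ell)\le1/4.
\end{equation}
By \eqref{eq:a}, $v_\ell\le2\rho_\ell(1)\le2\ell$, so $v_\ell\to0$ as $\ell\to0$. As $\ell\to\infty$, $\rho'_\ell\to1$ uniformly, so \eqref{eq:a} gives $a_\ell\to1/2$ and $v_\ell\to1$. Hence $\Gamma$ tends to zero at both ends and attains its supremum. By continuity some $\ell$ has $v_\ell=1/2$, and there $\Gamma(\ell)=3/8-a_\ell/2>1/8$.
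\end{proof}

\begin{lemma}
\label{lem:ded}
Suppose that $\delta>1/2$ and $P(\delta,\Gamma(\ell))>0$. Then $u=v_\ell/\delta<1$, and the deductible $g\ell$ has exactly one equilibrium. The attacker plays $y=2a_\ell u$. The defender plays $x=u$ with probability $u$, and $x=0$ otherwise. The profit is $gP(\delta,\Gamma(\ell))$.
\end{lemma}
\begin{proof}
If $\delta\ge1$, then $v_\ell<\delta$. If $\delta<1$, the hypothesis and \eqref{eq:Gv} give $\delta(1-\delta)<\Gamma(\ell)<v_\ell(1-v_\ell)$. As $\delta>1/2$, again $v_\ell<\delta$.

Let $k=k_\ell:=a_\ell v_\ell$. Then $F'(a_\ell)=0$, and \eqref{eq:a} says that $F(a_\ell)=F(1)$. By Remark~\ref{rem:uni} and the concavity of $F$ on $[1/2,1]$, the minimizers of $F$ are exactly $a_\ell$ and $1$. Condition (b) holds if and only if $\Prob(\alpha=a_\ell)=u$. This is the stated profile, and \eqref{eq:avg} gives $\delta(1-C)=\Gamma(\ell)$.

It remains to exclude other values of $k$. For $k>k_\ell$, the only minimizer is $1$, which contradicts (b). For $k<k_\ell$, every $\alpha>a_\ell$ is strictly worse than $a_\ell$, because $h$ is strictly decreasing. An equilibrium would then be pure, with $\delta\alpha=k=2\alpha^2\rho_\ell'(\alpha)\le2\alpha^2$. Hence
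\[
\delta^2\le2\delta\alpha=2k<2a_\ell v_\ell<1.
\]
Using $v_\ell<\delta<1$, we get $\Gamma(\ell)=v_\ell-v_\ell^2/2-a_\ell v_\ell<\delta-\delta^2$. This contradicts $P(\delta,\Gamma(\ell))>0$.
\end{proof}

\subsection{Arbitrary Admissible Contracts}
We now show that no other shape does as well as the best deductible.

\begin{lemma}
\label{lem:dom}
If an equilibrium of an admissible contract yields a positive profit, then $\delta(1-C)\le G(\sigma)$. Equality requires a deductible $g\ell$ with $\Gamma(\ell)=G(\sigma)$. If the equilibrium is pure, then $\delta(1-C)\le1/8$.
\end{lemma}
\begin{proof}
Suppose first that $\alpha\le1/2$ almost surely. By Remark~\ref{rem:uni}, $\alpha$ is constant, and $\delta\alpha=k=2\alpha^2\rho'(\alpha)\le2\alpha^2$. Then $C=\alpha+\delta/2\ge\delta$, so the profit is not positive. Therefore the defender uses some minimizer $b>1/2$ of $F$.

In the weighted mean \eqref{eq:avg}, every $\alpha\ge1/2$ has the value $Q(1/2,2k)=k(1-2k)\le1/8<G(\sigma)$. This proves the claim for pure equilibria. There is at most one minimizer $a<1/2$. Assume that it exists, and put $v=k/a=2a\rho'(a)$. It suffices to show that $Q(a,v)\le G(\sigma)$, with equality only for the stated deductibles.

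We have $0<\rho'(a)<1$. Indeed, $\rho'(a)=1$ would force $\theta=1$ almost everywhere, and $a$ would be the only minimizer. Choose $\ell$ with $\rho'_\ell(a)=\rho'(a)$. By \eqref{eq:rho},
\begin{multline*}
\mu^2e^{\ell/\mu}\big(\rho'(\alpha)-\rho'_\ell(\alpha)\big)\\
=\int_0^\infty\big(\theta(z)-1_{\{z<\ell\}}\big)\,z\,e^{(\ell-z)/\mu}\,dz.
\end{multline*}
The integrand is nondecreasing in $\mu$, both for $z<\ell$ and for $z>\ell$. The integral is strictly increasing unless the contract is this deductible, and it vanishes at $\alpha=a$. So $F_\ell=\rho_\ell+kh$ satisfies
\[
F_\ell(b)-F_\ell(a)\le F(b)-F(a)=0,
\]
with strict inequality unless the contract is this deductible.

Since $F_\ell'(a)=0$, Remark~\ref{rem:uni} gives $F_\ell(1/2)>F_\ell(a)\ge F_\ell(b)$. Concavity on $[1/2,1]$ then gives $F_\ell(1)\le F_\ell(b)\le F_\ell(a)$. Equivalently,
\begin{equation}
\label{eq:slack}
\rho_\ell(1)-\rho_\ell(a)\le v/2.
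\end{equation}
If equality holds, the contract is the deductible, $(a,v)=(a_\ell,v_\ell)$, and $Q(a,v)=\Gamma(\ell)$.

Suppose that \eqref{eq:slack} is strict. For $a'\in(v/2,a]$, define $\ell'$ by $2a'\rho'_{\ell'}(a')=v$; it depends continuously on $a'$. As $a'\downarrow v/2$, we have $\ell'\to\infty$ and
\[
\rho_{\ell'}(1)-\rho_{\ell'}(a')\to1-v/2>v/2.
\]
So this difference equals $v/2$ at some $a'<a$. There $(a',v)=(a_{\ell'},v_{\ell'})$, and $Q(a,v)<Q(a',v)=\Gamma(\ell')\le G(\sigma)$.
\end{proof}

These lemmas yield the main result.

\begin{proposition}[Optimal Contract and Insurability]
\label{pro:D}
Consider the local Defender-D game with $\sigma\ge0$, all admissible contracts, and the equilibria of Definition~\ref{def:eq}. Let
\[
\delta^*(\sigma)=\frac{1+\sqrt{1-4G(\sigma)}}{2}\in\Big(\frac12,\ \delta_{\rm lin}\Big).
\]
\begin{itemize}
\item If $\delta\le\delta^*(\sigma)$, the defender is not insurable.
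\item If $\delta>\delta^*(\sigma)$, the optimal contracts are exactly
\[
I^*(z)=(z-g\ell)_+,\quad T^*=g\big[\min\{1,\delta\}+\sigma-\rho_\ell(1)\big],
\]
where $\ell$ maximizes $\Gamma$. Each has a unique equilibrium. The defender uses $p_d^*=v_\ell g/(2c_d)$ with probability $v_\ell/\delta$ and otherwise does not defend. The attacker uses $p_a^*=a_\ell v_\ell g/c_d$. The profit is
\[
gP(\delta,G(\sigma))>g\max\{0,P(\delta,1/8)\}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:G} gives the range of $\delta^*(\sigma)$. Proposition~\ref{pro:bound} covers $\delta\le1/2$. For $\delta>1/2$, we have $P(\delta,G(\sigma))>0$ exactly when $\delta>\delta^*(\sigma)$. By Lemma~\ref{lem:dom} and \eqref{eq:profit}, any positive profit is at most $gP(\delta,G(\sigma))$, and only the stated deductibles can attain this value. Lemma~\ref{lem:ded} shows that they do, and it gives the equilibrium. The premium is the uninsured cost $g(\min\{1,\delta\}+\sigma)$ less the insured cost $gF(1)=g\rho_\ell(1)$.
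\end{proof}

\begin{corollary}
If only pure equilibria are allowed in the local game, the defender is insurable exactly when $\delta>\delta_{\rm lin}$. Half coverage is then optimal among all admissible contracts.
\end{corollary}
\begin{proof}
By Proposition~\ref{pro:bound} and Lemma~\ref{lem:dom}, a positive profit requires $\delta>1/2$ and is at most $gP(\delta,1/8)$. Lemma~\ref{lem:lin} with $t=1/2$ attains this value.
\end{proof}

\begin{remark}[Security Gain]
Let $\delta\ge\delta_{\rm lin}$ and choose $\ell$ with $v_\ell=1/2$. The mean defending frequency is $\E x=1/(4\delta^2)$, as under half coverage. The attacking frequency falls from $1/(2\delta)$ to $a_\ell/\delta$, and $\E\alpha$ falls by $(1-2a_\ell)/(4\delta)$. The additional profit thus comes from fewer compromises at the same expected defense cost.
\end{remark}

\section{Cyber Insurance: Defender-C}
\label{sec:C}
\subsection{Heterogeneous Case}
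We first solve the proportional-contract problem of \cite[Sec.~VI]{ZZ} for arbitrary parameters. Order the nodes so that $\delta_1\le\dots\le\delta_N$, and put $\delta_0=0$ and $\delta_{N+1}=\infty$. Define
\[
A_j=\sum_{n\le j}g_n\delta_n,\quad B_j=\sum_{n>j}\frac{g_n}{\delta_n},\quad H_j=\sum_{n>j}g_n(1-\delta_n)_+ .
\]
For $0\le j<N$, let
\begin{equation}
\label{eq:tj}
\begin{aligned}
t_j&=\frac16+\frac13\cosh\Big(\frac13\operatorname{arcosh}\Big(1+\frac{54A_j}{B_j}\Big)\Big),\\
\Pi_j&=B_jt_j(1-t_j)^2-H_j.
\end{aligned}
\end{equation}
Let $\mathcal J$ be the set of those $j$ with $\delta_j<t_j<\min\{1,\delta_{j+1}\}$ and $\Pi_j>0$.

\begin{proposition}
\label{pro:het}
For any network and any device parameters, a proportional contract can earn a positive profit in Defender-C if and only if $\mathcal J\ne\emptyset$. In that case the optimal proportional contracts are exactly
\[
s^*=1-t_j,\quad T^*=\sum\nolimits_ng_n\big(\min\{1,\delta_n\}-\min\{t_j,\delta_n\}\big),
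\]
where $j$ maximizes $\Pi_j$ over $\mathcal J$. The profit is $\Pi_j$, and $s^*\le1/2$, with equality if and only if $j=0$.
\end{proposition}
\begin{proof}
Let $t=1-s\in(0,1]$. By \eqref{eq:lin} and \eqref{eq:profit}, for $\delta_j\le t\le\delta_{j+1}$ we have
\[
\Pi(t)=\tfrac12(1-t)\big(B_jt-A_j/t\big)-H_j.
\]
Inside this interval, $2\Pi'(t)=B_j(1-2t)+A_j/t^2$.

The function $\Pi$ is continuous, with $\Pi(1)=0$ and $\Pi(0+)=-H_0\le0$. So a positive supremum is attained in $(0,1)$. At $t=\delta_n$, the slope of the term of node $n$ jumps upward, from $g_n(1-2\delta_n)/(2\delta_n)$ to $g_n/(2\delta_n)$. Hence no breakpoint is a local maximum.

A maximizer therefore lies in some $(\delta_j,\delta_{j+1})$ and satisfies $\Pi'(t)=0$. This rules out $j=N$ and gives
\[
t^2(2t-1)=A_j/B_j.
\]
The substitution $t=(1+2c)/6$ turns this into $4c^3-3c=1+54A_j/B_j$. Its only solution with $t>0$ is $t_j$. Moreover $t_j\ge1/2$, with equality exactly when $A_j=0$. Substituting $A_j/t_j=B_jt_j(2t_j-1)$ gives $\Pi(t_j)=\Pi_j$.

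Conversely, each $j\in\mathcal J$ yields a contract with profit $\Pi_j>0$. The premium follows from Lemma~\ref{lem:lin}.
\end{proof}

\begin{remark}
Given the weights $g_n$, the solution requires one sort and $N$ evaluations of \eqref{eq:tj}. If every $\delta_n\ge1$, then $\mathcal J=\{0\}$, so $s^*=1/2$ without any homogeneity. Every level in $(0,1/2)$ also occurs. To see this, take $N=2$, $\eta=0$, $\delta_1=1/4$ and $\delta_2=1$, and let $A_1/B_1=g_1/(4g_2)$ range over $(0,1)$.
\end{remark}

Nonlinear contracts improve on half coverage here as well. The argument also applies to the global Defender-D game, in which each loss depends on the realized lotteries of the other defenders.

\begin{proposition}
\label{pro:finite}
Consider Defender-C, or the global Defender-D game with any set of insured defenders, on any finite network. Suppose that $\delta_n>1/2$ at every insured node. Then there are admissible contracts and an equilibrium in which each insured node contributes strictly more to \eqref{eq:profit} than its half-coverage value $g_nP(\delta_n,1/8)$.
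\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Semi-homogeneous Case}
Now let $\gamma_{d,n}$, $\gamma_{a,n}$, $c_{d,n}$ and $c_{a,n}$ be independent of $n$, while $\mathbf W$ is arbitrary. Then $g_n=g=\gamma_d/(1-\eta)$ and $\delta_n=\delta$ for all $n$. Define
\[
\kappa=\frac{1-\eta}{N}\max_n\sum_m w^*_{nm}.
\]
This is the largest share of the expected loss borne by one node when all nodes are fully compromised. If $\mathbf W$ is doubly stochastic, then $\kappa=1/N$.

\begin{proposition}
\label{pro:large}
Consider semi-homogeneous Defender-C with independent shocks, $\delta>1/2$, and $\kappa\le10^{-5}$. Put $\epsilon=\sqrt2\,e^{-1/(800\kappa)}$. For some $\ell\in[0.49,0.51]$, the deductible $I(L)=(L-Ng\ell)_+$ has an equilibrium whose profit is at least
\[
Ng\,P\big(\delta,(1-2\epsilon)/4\big).
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

We have not optimized the numerical constants. Since $P(\delta,1/4)>0$ for every $\delta>1/2$, Propositions~\ref{pro:bound} and~\ref{pro:large} give the following sharp limit.

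\begin{corollary}
In semi-homogeneous Defender-C with independent shocks, fix $\delta$ and let $\kappa\to0$. If $\delta\le1/2$, the defender is never insurable. If $\delta>1/2$, he is eventually insurable, and the supremum of $\Pi/(Ng)$ over admissible contracts tends to $P(\delta,1/4)$. For $\delta\ge1$, this is twice the best proportional value.
\end{corollary}

\section{Numerical Analysis}
\label{sec:num}
The rounded values in this section illustrate the results and are not used in any proof. The table solves \eqref{eq:a} at one deductible for each of three values of $\sigma$. The column $8\Gamma$ is the profit relative to half coverage when $\delta\ge1$. The last column is the value of $\delta$ above which this deductible is profitable, to be compared with $\delta_{\rm lin}\approx0.854$.

\begin{center}\small
\begin{tabular}{c|cccccc}
\hline
$\sigma$&$\ell$&$a_\ell$&$v_\ell$&$\Gamma$&$8\Gamma$&Threshold\\ \hline
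0&0.9&0.367&0.516&0.193&1.55&0.738\\
0.5&1.8&0.435&0.499&0.157&1.26&0.804\\
1&2.7&0.457&0.505&0.147&1.17&0.822\\ \hline
\end{tabular}
\end{center}

For an isolated device with $\delta\ge1$, the deductible raises the profit by about $55\%$. The gain is smaller in the rows where more of the loss comes from other nodes.

The third experiment of \cite{ZZ} has four nodes with equal weights and $(\delta_n)=(1-\eta)(1/2,1,2,4)$. It was observed there that the centralized defender repeatedly gains and loses insurability as $\eta$ grows. Proposition~\ref{pro:het} explains this behavior. The indices $j=1,2,3$ belong to $\mathcal J$ on the separate ranges $\eta\in[0,0.11)$, $(0.29,0.52)$ and $(0.73,0.75)$. The last two ranges begin where $A_j=B_j$, at $1-1/\sqrt2$ and $1-1/\sqrt{14}$.

\section{Conclusion}
\label{sec:con}
In the local \texttt{FlipIn} game, half coverage is the best that an admissible contract can do with a pure equilibrium. Once the defender may randomize, a deductible is optimal, earns strictly more, and makes more defenders insurable. No admissible contract can surpass the constant $1/4$ or the threshold $1/2$. Centralized insurance of semi-homogeneous networks with independent shocks reaches both as $\kappa\to0$. For heterogeneous centralized defenders, the best proportional contract has a closed form and never covers more than half of the loss.

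We have not determined the exact nonlinear optimum for the global Defender-D game, for Defender-C on a fixed finite network, or when the insurer may select equilibria in which attackers randomize. In these cases our results give a strict improvement on half coverage when the insured nodes have $\delta_n>1/2$, together with the upper bound of Proposition~\ref{pro:bound}.

\section*{Appendix A: Proof of Proposition~\ref{pro:finite}}
Give each insured defender the retention $r(z)=z/2+\epsilon(1-e^{-z})$, where $\epsilon\in(0,1/8)$ will be taken small. This contract is admissible. Uninsured nodes play the pure equilibrium of Lemma~\ref{lem:lin}, which does not depend on other nodes.

Temporarily restrict each remaining attacker to $k_n\in[1/4-\epsilon,1/4+\epsilon]$. Frequencies $x_n>2/\delta_n$ are strictly dominated by $0$, so we discard them. We use the Fan--Glicksberg theorem \cite{Glick}: a game with finitely many players has a Nash equilibrium if the strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each payoff is continuous and concave in the player's own strategy. It applies to the attackers' intervals and the defenders' lotteries with the weak topology. Fix an equilibrium of this restricted game.

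Fix an insured node $n$ and a best response of its owner. Let $\rho(\alpha_n)=\E r(L)/g_n$, with his other coordinates held fixed and the other defenders' lotteries averaged out. The loss $L$ is affine in $\alpha_n$, with a random slope $V>0$ of mean $g_n$. Also $L\le L_1$, where $L_1$ is the loss when all $\alpha_m=1$. Hence
\[
\tfrac12\le\rho'\le\tfrac12+\epsilon,\qquad \rho''\le-c\epsilon,
\]
where $c=\E[V^2e^{-L_1}]/g_n>0$ depends neither on $\epsilon$ nor on the equilibrium.

Suppose that the best response has $\alpha_n=a<1$. Stationarity gives $\rho'(a)=k|h'(a)|=kh(a)/\phi(a)$. Comparison with $\alpha_n=1$ gives
\begin{align*}
\phi(a)\rho'(a)=kh(a)&\le\rho(1)-\rho(a)\\
&\le(1-a)\rho'(a)-c\epsilon(1-a)^2/2.
\end{align*}
This forces $a<1/2$, and then $1-2a\ge c\epsilon/8$. Since also $a^2=k/(2\rho'(a))$, we obtain
\begin{equation}
\label{eq:arange}
\sqrt{\frac{1/4-\epsilon}{1+2\epsilon}}\le a\le\frac12-\frac{c\epsilon}{16}.
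\end{equation}

The attacker's marginal utility has the sign of $\delta\E\phi(\alpha)-k$. If $k=1/4+\epsilon$, then $\rho'<2k$, so $\alpha=1$ almost surely and he would lower his frequency. If $k=1/4-\epsilon$, then $\rho'(1)>2k$, so $\alpha<1$ almost surely. By \eqref{eq:arange} and $\delta>1/2$, we then have $\delta\E\phi(\alpha)=\delta/2-O(\epsilon)>k$ for small $\epsilon$, and he would raise it. Thus every $k_n$ is interior and (b) holds. By Lemma~\ref{lem:eq}, the profile is an equilibrium of the unrestricted game.

By \eqref{eq:avg}, $\delta(1-C)$ is a weighted mean of the values
\[
Q(a,k/a)=k/a-k-k^2/(2a^2)
\]
over points $a$ satisfying \eqref{eq:arange}. At $a=1/2$ this expression equals $k(1-2k)\ge1/8-2\epsilon^2$. Its derivative in $a$ tends to $-1/2$ as $(a,k)\to(1/2,1/4)$, so it is at most $-1/4$ nearby. For small $\epsilon$, every insured node therefore satisfies
\[
\delta(1-C)\ge\tfrac18-2\epsilon^2+\tfrac{c\epsilon}{64}>\tfrac18 .
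\]
The result follows from \eqref{eq:profit}. \hfill$\square$

\section*{Appendix B: Proof of Proposition~\ref{pro:large}}
We construct an equilibrium in which the defender protects either all nodes or none.

\emph{Step 1: concentration.} For $\alpha\in(0,1]^N$ with average $\bar\alpha$, write $Z=L/(Ng)=\sum_n\mu_n\xi_n$. Here $0\le\mu_n\le\kappa$ and $\sum_n\mu_n=\bar\alpha$. So $\operatorname{Var}Z\le\kappa$ and $\E|Z-\bar\alpha|\le\sqrt\kappa<0.004$.

The inequality $-\ln(1-z)-z\le z^2$ for $|z|\le1/2$ gives $\E e^{\lambda(Z-\bar\alpha)}\le e^{\lambda^2\kappa}$ whenever $|\lambda|\kappa\le1/2$. With $\lambda=\pm1/(20\kappa)$, Markov's inequality yields
\begin{equation}
\label{eq:tail}
\Prob\big(\pm(Z-\bar\alpha)\ge0.1\big)\le e^{-1/(400\kappa)}=\epsilon^2/2.
\end{equation}

Let $\ell\in[0.49,0.51]$ and $k\in K=[1/8,\,1/(8(1-\epsilon))]^N$. The defender minimizes
\[
F(\alpha)=\E\min\{Z,\ell\}+\frac1N\sum\nolimits_mk_mh(\alpha_m).
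\]
We have $N\,\partial_mF=\tau_m+k_mh'(\alpha_m)$, where
\[
\tau_m=\E[V_m1_{\{Z<\ell\}}],\qquad V_m=(1-\eta)\sum\nolimits_nw^*_{nm}\xi_n.
\]
Each $V_m$ is a convex combination of the shocks, so $\E V_m=1$ and $\E V_m^2\le2$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, $\tau_m\le\epsilon$ if $\bar\alpha\ge5/8$, and $1-\epsilon\le\tau_m\le1$ if $\bar\alpha\le3/8$.

\emph{Step 2: location of the minimizers.} Let $\mathbf1$ be the all-ones vector. Then $\ell-\sqrt\kappa\le F(\mathbf1)\le\ell$. By convexity of $h$,
\begin{equation}
\label{eq:low}
F(\alpha)\ge\min\{\bar\alpha,\ell\}+h(\bar\alpha)/8-\sqrt\kappa.
\end{equation}
For $3/8\le\bar\alpha\le5/8$, we have $\bar\alpha+h(\bar\alpha)/8\ge13/24$ and $h(\bar\alpha)/8\ge3/32$. So $F(\alpha)>\ell\ge F(\mathbf1)$ there. For $\bar\alpha\ge5/8$, we have $N\partial_mF\le\epsilon-1/4<0$ for every $m$. Hence $\mathbf1$ is the unique minimizer over $\{\bar\alpha\ge3/8\}$.

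\emph{Step 3: choice of the deductible.} Let $M(k,\ell)$ be the minimum of $F$ over $\{\bar\alpha\le3/8\}$. It satisfies
\[
M(k,\ell)\le F(\mathbf1/4)\le\frac14+\frac1{4(1-\epsilon)}<0.501.
\]
We may therefore restrict the minimization to the compact set on which all $h(\alpha_m)\le8N$. So the minimum is attained and is continuous in $(k,\ell)$.

The difference $M-F(\mathbf1)$ is negative at $\ell=0.51$. It is positive at $\ell=0.49$, since \eqref{eq:low} gives $M\ge1/2-\sqrt\kappa$. It is strictly decreasing in $\ell$, because for every $\alpha$ with $\bar\alpha\le3/8$,
\begin{align*}
\partial_\ell\big(F(\alpha)-F(\mathbf1)\big)&=\Prob_\alpha(Z>\ell)-\Prob_{\mathbf1}(Z>\ell)\\
&\le\epsilon^2-1.
\end{align*}
Its unique zero $\ell(k)$ is thus continuous in $k$. At $\ell=\ell(k)$, the global minimizers of $F$ are $\mathbf1$ and a nonempty compact set $\mathcal M(k)\subset\{\bar\alpha<3/8\}$. By continuity, $\mathcal M$ has a closed graph.

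\emph{Step 4: the attackers' conditions.} Let $\alpha\in\mathcal M(k)$. If $\alpha_m\ge1/2$, then $N\partial_mF\ge1-\epsilon-2k_m>0$, which is impossible at a minimizer. So $\alpha_m<1/2$, and stationarity gives
\begin{equation}
\label{eq:am}
\alpha_m=\sqrt{\frac{k_m}{2\tau_m}}\in\Big[\frac14,\ \frac1{4(1-\epsilon)}\Big].
\end{equation}
The correspondence $k\mapsto\frac12\operatorname{conv}\mathcal M(k)$ therefore maps $K$ into itself. It has nonempty compact convex values and a closed graph. By Kakutani's theorem, there are $k\in K$ and a lottery $\pi$ on $\mathcal M(k)$ with $k=\frac12\E_\pi\alpha$.

Offer the deductible $Ng\ell(k)$. Let the defender draw from $\pi$ with probability $u=1/(2\delta)<1$, and choose $\mathbf1$ otherwise. Condition (a) of Lemma~\ref{lem:eq} holds by construction. Condition (b) holds because $\delta\E\phi(\alpha_m)=\delta u\,\E_\pi\alpha_m=k_m$.

Finally, \eqref{eq:am} gives $k_mh(\alpha_m)=\tau_m\alpha_m\le\alpha_m$ and $2\alpha_m\le1/2+\epsilon$ on $\mathcal M(k)$. Hence
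\[
C_m\le1-u+u\Big(\frac12+\epsilon\Big)=1-\frac{1-2\epsilon}{4\delta},
\]
and \eqref{eq:profit} completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZZ} R.~Zhang and Q.~Zhu, ``FlipIn: A game-theoretic cyber insurance framework for incentive-compatible cyber risk management of Internet of Things,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020; arXiv:1911.10100.
\bibitem{flipit} M.~van Dijk, A.~Juels, A.~Oprea, and R.~L. Rivest, ``FlipIt: The game of `stealthy takeover','' \emph{J. Cryptology}, vol.~26, no.~4, pp.~655--713, 2013.
\bibitem{ZZH} R.~Zhang, Q.~Zhu, and Y.~Hayel, ``A bi-level game approach to attack-aware cyber insurance of computer networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~35, no.~3, pp.~779--794, 2017.
\bibitem{JCH} Y.~Jiao, G.~Chen, and Y.~Hong, ``BG-FlipIn: A Bayesian game framework for FlipIt-insider models in advanced persistent threats,'' \emph{IEEE Trans. Inf. Forensics Security}, 2026.
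\bibitem{LZ} S.~Liu and Q.~Zhu, ``Cyber insurance for cyber resilience,'' arXiv:2312.02921, 2023.
\bibitem{KNL} M.~M. Khalili, P.~Naghizadeh, and M.~Liu, ``Designing cyber insurance policies: The role of pre-screening and security interdependence,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~9, pp.~2226--2239, 2018.
\bibitem{CHL} A.~Cohen, R.~He, and M.~Liu, ``A principal-agent mean-field game model of insurance with risk interdependence,'' arXiv:2607.17214, 2026.
\bibitem{Dixit} A.~Dixit, ``Strategic behavior in contests,'' \emph{Amer. Econ. Rev.}, vol.~77, no.~5, 1987.
\bibitem{FJ} C.~Fershtman and K.~L. Judd, ``Equilibrium incentives in oligopoly,'' \emph{Amer. Econ. Rev.}, vol.~77, no.~5, 1987.
\bibitem{Kirstein} R.~Kirstein, ``Risk neutrality and strategic insurance,'' \emph{Geneva Papers on Risk and Insurance}, vol.~25, 2000.
\bibitem{SK} J.~C. Serpa and H.~Krishnan, ``The strategic role of business insurance,'' \emph{Management Science}, vol.~63, no.~2, 2017.
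\bibitem{SZ} B.~von Stengel and S.~Zamir, ``Leadership games with convex strategy sets,'' \emph{Games Econ. Behav.}, vol.~69, no.~2, 2010.
\bibitem{BFN} M.~Babaioff, M.~Feldman, and N.~Nisan, ``Mixed strategies in combinatorial agency,'' \emph{J. Artif. Intell. Res.}, vol.~38, pp.~339--369, 2010.
\bibitem{Arrow} K.~J. Arrow, ``Uncertainty and the welfare economics of medical care,'' \emph{Amer. Econ. Rev.}, vol.~53, no.~5, 1963.
\bibitem{Holm} B.~Holmstr\"om, ``Moral hazard and observability,'' \emph{Bell J. Econ.}, vol.~10, no.~1, 1979.
\bibitem{HMS} G.~Huberman, D.~Mayers, and C.~W. Smith, ``Optimal insurance policy indemnity schedules,'' \emph{Bell J. Econ.}, vol.~14, no.~2, 1983.
\bibitem{Innes} R.~D. Innes, ``Limited liability and incentive contracting with ex-ante action choices,'' \emph{J. Econ. Theory}, vol.~52, no.~1, 1990.
\bibitem{Glick} I.~L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, no.~1, 1952.
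\end{thebibliography}

\end{document}
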